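# The Population Size Bound for Genetic Algorithms: A Proof by Stopping Halfway

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gao's main theorem on the sampling error of genetic algorithms states that a population of size $2\epsilon^{-2}\ln(2|\mathbf C|/\delta)$ samples every set of a class $\mathbf C$ to within $\epsilon$, except with probability less than $\delta$. Its proof rests on Hoeffding's inequality. We prove the theorem from scratch in one displayed computation, using only the inequalities $x\le e^{x-1}$ and $q(1-q)\le\frac14$. The idea is to compare the true sampling probability with the one lying halfway to the error threshold. No moment, second-order expansion, entropy estimate or iteration is needed, and the exponent obtained is twice what the theorem requires. The same computation also bounds the relative sampling error.

**Keywords:** Genetic algorithms, Population size, Sampling error, Binomial tail, Likelihood ratio

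## I. Introduction

Each generation of a genetic algorithm (GA) is a finite random sample, so it represents the regions of the search space only approximately. How many regions one population can handle is the subject of Holland's implicit parallelism [2], whose dependence on the population size was examined by Bertoni and Dorigo [3]. How large the population should be was studied by Goldberg, Deb and Clark [4]. Gao [1] treated both questions through one theorem [1, Theorem 3.1], according to which a population logarithmic in the number of regions samples all of them accurately.

Gao's proof applies Hoeffding's inequality [5] to each region and adds the results. All the difficulty therefore lies in the cited inequality, whose binomial case goes back to Chernoff [6] and Okamoto [7]. Many proofs of that case are known, and Mulzer [8] surveys five. For the present purpose the known arguments fall into four groups.

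(1) *Exponential moments.* The textbook proof bounds a moment generating function. The arguments of Chvátal [9] and of Impagliazzo and Kabanets [10] lead to the same bound. A second-order estimate, such as Hoeffding's lemma or $e^x\le1+x+x^2$ for $|x|\le 1$, is then used to produce the exponent $\epsilon^2$.

(2) *Likelihood ratios.* Chen [11] and Morin, Mulzer and Reddad [12] (see also [13] and [8, Section 3.4]) compare the success probability $p$ with the threshold $p+\epsilon$. This quickly gives a bound in terms of relative entropy. To obtain Gao's theorem one must still bound the entropy from below by a quadratic, using Pinsker's inequality or a Taylor expansion.

(3) *Product bounds.* Schmidt, Siegel and Srinivasan [14] and Linial and Luria [15] count sets of successful trials, while Arratia and Baxendale [16] iterate a size-bias inequality. The outcome is a product whose length must be chosen and whose factors must then be estimated and combined.

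(4) *Stability and blocking.* The proofs of Steinke and Ullman [17] and Kuszmaul [18] pass through several lemmas. They give up constant factors in the exponent and, as stated, do not reach Gao's constant.

The second group is the closest to this paper, and we borrow its principle: outcomes that are much more likely under some other distribution must be rare. Our contribution is the following observation.

> *If the comparison is made at $p\pm\epsilon/2$ instead of $p\pm\epsilon$, a first-order estimate suffices. The exponent $\epsilon^2$ arises as the product of the two halves of the gap.*

This removes the quadratic estimate altogether. The tail bound itself is classical, and only this way of reaching it is offered as new. We know of no earlier occurrence of it.

Section II fixes the model. Section III proves the theorem, compares the proof with the shortest alternative we know, and applies it to schemata. Section IV concludes. The appendices contain two complements, neither of which is used in the proof.

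## II. The Algorithm and Its Sampling Error

We adopt the model of [1]. Individuals are elements of $S=\{0,1\}^l$, and the population at time $k$ is $\vec X(k)\in S^N$. The canonical GA creates each of the $N$ members of $\vec X(k+1)$ by a separate, independent round of selecting two parents, crossing them to obtain one child, and mutating the child. Given $\vec X(k)$, the new individuals are thus independent and have a common law, the *sampling distribution*.

Throughout, $k$ and the value of $\vec X(k)$ are arbitrary but fixed, and $P$ denotes probability conditional on that value. A bound that holds for every value also holds unconditionally, by averaging.

**Definition 2.1** For $\mathcal C\subseteq S$, let $p_{\mathcal C}$ be the probability of $\mathcal C$ under the sampling distribution, and let $Z_{\mathcal C}$ count the members of $\vec X(k+1)$ that lie in $\mathcal C$. The *sampling error* of $\mathcal C$ is $|Z_{\mathcal C}/N-p_{\mathcal C}|$.

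In [1], $p_{\mathcal C}$ and $Z_{\mathcal C}$ are written $p(\vec X(k),\mathcal C)$ and $N(\vec X(k+1),\mathcal C)$. For $0\le q\le1$, denote the binomial distribution by

$$b_q(z)=\binom Nz q^z(1-q)^{N-z},\qquad z=0,1,\dots,N, \tag{1}$$

where $0^0=1$. By independence, $Z_{\mathcal C}$ has distribution $b_{p_{\mathcal C}}$. We need nothing else about the algorithm.

**Definition 2.2** A *schema* $\mathcal L$ of order $o(\mathcal L)=m$ is a subset of $S$ obtained by prescribing $m$ of the $l$ bits. Following [1], we call $N$ *weakly $(\epsilon,\delta,m)$-effective* if, for every current population, the probability that some schema of order between $1$ and $m$ has sampling error at least $\epsilon$ is less than $\delta$.

## III. Bounds on the Population Size from a Halfway Comparison

We begin with the main theorem, with its original constant and strict inequality.

**Theorem 3.1** (Gao [1]) Let $\mathbf C$ be a nonempty class of subsets of $S$, and let $0<\epsilon,\delta<1$. If

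$$N\ge\frac{2}{\epsilon^2}\Big(\ln|\mathbf C|+\ln\frac2\delta\Big), \tag{2}$$

then

$$P\Big\{\max_{\mathcal C\in\mathbf C}\Big|\frac{Z_{\mathcal C}}N-p_{\mathcal C}\Big|\ge\epsilon\Big\}<\delta. \tag{3}$$

**Proof.** Fix $\mathcal C\in\mathbf C$, put $p=p_{\mathcal C}$, and call $z\in\{0,\dots,N\}$ *bad* if $|z/N-p|\ge\epsilon$. For a bad $z$, let $q$ be whichever of $p\pm\epsilon/2$ lies strictly between $p$ and $z/N$. Then $0<q<1$ and $(q-p)(z/N-q)\ge\epsilon^2/4$. Using $x\le e^{x-1}$ and then $q(1-q)\le\frac14$, we get

$$\begin{aligned}
\frac{b_p(z)}{b_q(z)}=\Big(\frac pq\Big)^z\Big(\frac{1-p}{1-q}\Big)^{N-z}
&\le\exp\Big[z\,\frac{p-q}{q}+(N-z)\,\frac{q-p}{1-q}\Big]\\
&=\exp\Big[-N\,\frac{(q-p)(z/N-q)}{q(1-q)}\Big]\le e^{-N\epsilon^2}.
\end{aligned} \tag{4}$$

At most two values of $q$ occur, and each $b_q$ sums to $1$. Hence the sum of $b_p(z)$ over all bad $z$ is at most $2e^{-N\epsilon^2}$. Adding over $\mathcal C\in\mathbf C$ and using (2), we bound the probability in (3) by

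$$2|\mathbf C|e^{-N\epsilon^2}<2|\mathbf C|e^{-N\epsilon^2/2}\le\delta.$$

Q.E.D.

**Remark 3.1:** The proof covers both tails at once. It also covers $p\in\{0,1\}$, $z\in\{0,N\}$ and empty tails, because $q$ is introduced only when a bad $z$ exists and then lies strictly between two points of $[0,1]$.

**Remark 3.2:** At the edge of the upper tail, where $z/N=p+\epsilon$, the product in the exponent of (4) is $(q-p)(p+\epsilon-q)$. It vanishes at the usual choice $q=p+\epsilon$. That choice is optimal for the exact likelihood ratio, but the first-order estimate yields nothing there, which is why the usual proof continues with a second-order one. The product is largest at the midpoint.

**Remark 3.3:** The shortest other route to Theorem 3.1 that we know is the standard exponential moment argument with its parameter fixed at $\epsilon$. If $\xi$ indicates that one child lies in $\mathcal C$, it reads

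$$P\{Z_{\mathcal C}\ge N(p+\epsilon)\}\le e^{-N\epsilon^2}\big(Ee^{\epsilon(\xi-p)}\big)^N\le e^{-N\epsilon^2}\big(1+\epsilon^2p(1-p)\big)^N\le e^{-3N\epsilon^2/4},$$

and similarly for the lower tail. Its first step, Markov's inequality together with factorization of the expectation, plays the part of our summation over $z$. Its last step uses exactly the two inequalities in (4). Its middle step requires a proof of $e^x\le1+x+x^2$ on $[-1,1]$ and the first two moments of $\xi$, and this step has no counterpart in our proof. The halfway comparison thus uses strictly fewer estimates, and it gives a larger exponent.

The bound $2|\mathbf C|e^{-N\epsilon^2}$ was derived for every $N$. It gives Gao's form of implicit parallelism, a population linear in $l$ for exponentially many schemata, with half the constant of [1, Corollary 3.1].

**Corollary 3.1** For $0<\epsilon,\delta<1$, every

$$N\ge\frac1{\epsilon^2}\Big(l\ln3+\ln\frac2\delta\Big) \tag{5}$$

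is weakly $(\epsilon,\delta,l)$-effective.

**Proof.** There are $3^l-1$ schemata of positive order, and (5) gives $2(3^l-1)e^{-N\epsilon^2}<\delta$. Q.E.D.

Gao also considers a relative error for schemata of order one, since a small absolute error does not prevent the loss of a rare allele. To treat it, we change only the estimate of $q(1-q)$.

**Theorem 3.2** Let $0<\epsilon,\delta<1$, and suppose that $\overline p=\min_{o(\mathcal L)=1}p_{\mathcal L}$ is positive. If

$$N\ge\Big(4+\frac{2\epsilon}{\sqrt{\overline p}}\Big)\frac1{\epsilon^2}\Big(\ln l+\ln\frac4\delta\Big), \tag{6}$$

then

$$P\Big\{\max_{o(\mathcal L)=1}\frac1{\sqrt{p_{\mathcal L}}}\Big|\frac{Z_{\mathcal L}}N-p_{\mathcal L}\Big|\ge\epsilon\Big\}<\delta. \tag{7}$$

**Proof.** The two schemata of order one at a given position are complementary, so they have the same sampling error. It therefore suffices to consider one with the smaller probability $p\ge\overline p$. Repeat the proof of Theorem 3.1 with threshold $t=\epsilon\sqrt p$ in place of $\epsilon$, and use $q(1-q)\le p+t/2$ in the last step of (4). The sampling error is then at least $t$ with probability at most

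$$2\exp\Big[-\frac{Nt^2}{4p+2t}\Big]=2\exp\Big[-\frac{N\epsilon^2}{4+2\epsilon/\sqrt p}\Big]\le\frac{\delta}{2l}.$$

Adding over the $l$ positions gives (7). Q.E.D.

**Remark 3.4:** In [1, Theorem 3.2], (7) is asserted with

$$\frac{1-\overline p+\epsilon/3}{2\overline p} \tag{8}$$

in place of the first factor of (6). Our factor is no larger exactly when $9\overline p+\epsilon(4\sqrt{\overline p}-\frac13)\le1$. In particular, we recover that statement whenever $\overline p\le\frac1{25}$. It cannot be recovered for all $\overline p$, since it is false as printed for $\overline p=\frac12$ (Appendix B). This does not affect Gao's main theorem.

## IV. Conclusion and Future Directions

We have proved Gao's uniform bound on the sampling error, at full strength, directly from the binomial formula. A count that misses its mean by at least $N\epsilon$ becomes at least $e^{N\epsilon^2}$ times as likely when the sampling probability is moved $\epsilon/2$ toward the observed frequency. Since probabilities sum to one, such counts are rare.

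The argument relies on the binomial law of the counts, and we do not claim it as a proof of Hoeffding's inequality for general bounded variables. It would be interesting to find an equally short comparison for selection schemes in which the offspring are dependent.

## Appendices

### Appendix A. Recovering the classical exponent

Taking many short steps instead of one gives Okamoto's bound $2e^{-2N\epsilon^2}$ [7]. Fix $m\ge2$. For a bad $z$, put $q_j=p\pm j\epsilon/m$ for $0\le j<m$, choosing the sign of $z/N-p$. For $1\le j<m$ we have $0<q_j<1$ and

$$(q_j-q_{j-1})(z/N-q_j)\ge\epsilon^2(m-j)/m^2.$$

The computation (4), with $(q_{j-1},q_j)$ in place of $(p,q)$, therefore gives

$$b_{q_{j-1}}(z)\le e^{-4N\epsilon^2(m-j)/m^2}\,b_{q_j}(z).$$

Chaining these inequalities yields $b_p(z)\le e^{-2N\epsilon^2(1-1/m)}\,b_{q_{m-1}}(z)$. Now sum over the bad $z$ as before and let $m\to\infty$.

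### Appendix B. A counterexample to the factor (8)

Take $l=1$ and mutation probability $\frac12$, so that each child is a uniform bit and $\overline p=\frac12$. Let $\epsilon=1/\sqrt8$ and $\delta=10^{-8}$. With the factor (8), condition (6) becomes

$$N\ge\Big(4+\frac{\sqrt8}{3}\Big)\ln(4\cdot10^8).$$

The right side is less than $5\cdot20$, so $N=100$ qualifies. The event in (7) occurs whenever exactly 25 of the children equal $1$. This has probability $\binom{100}{25}2^{-100}>1.9\cdot10^{-7}>\delta$, so (7) fails.

## References

[1] Y. Gao, "Lower bounds on the population size in genetic algorithms and implicit parallelism revisited," Technical Report TR02-20, Department of Computing Science, University of Alberta, 2002.

[2] J. H. Holland, *Adaptation in Natural and Artificial Systems.* Ann Arbor: University of Michigan Press, 1975.

[3] A. Bertoni and M. Dorigo, "Implicit parallelism in genetic algorithms," *Artificial Intelligence,* vol. 61, pp. 307-314, 1993.

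[4] D. E. Goldberg, K. Deb, and J. H. Clark, "Genetic algorithms, noise, and the sizing of populations," *Complex Systems,* vol. 6, pp. 333-362, 1992.

[5] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.,* vol. 58, pp. 13-30, 1963.

[6] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.,* vol. 23, pp. 493-507, 1952.

[7] M. Okamoto, "Some inequalities relating to the partial sum of binomial probabilities," *Ann. Inst. Statist. Math.,* vol. 10, pp. 29-35, 1959.

[8] W. Mulzer, "Five proofs of Chernoff's bound with applications," arXiv:1801.03365, 2018.

[9] V. Chvátal, "The tail of the hypergeometric distribution," *Discrete Mathematics,* vol. 25, pp. 285-287, 1979.

[10] R. Impagliazzo and V. Kabanets, "Constructive proofs of concentration bounds," in *Proc. APPROX-RANDOM,* pp. 617-631, 2010.

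[11] X. Chen, "A likelihood ratio approach for probabilistic inequalities," arXiv:1308.4123, 2013.

[12] P. Morin, W. Mulzer, and T. Reddad, "Encoding arguments," *ACM Computing Surveys,* vol. 50, no. 3, article 46, 2017.

[13] P. Morin and W. Mulzer, "A simple proof of Chernoff's bound," manuscript, www.cglab.ca/~morin/publications/drafts/chernoff.pdf.

[14] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff-Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.,* vol. 8, pp. 223-250, 1995.

[15] N. Linial and Z. Luria, "Chernoff's inequality: a very elementary proof," arXiv:1403.7739, 2014.

[16] R. Arratia and P. Baxendale, "Bounded size bias coupling: a gamma function bound, and universal Dickman-function behavior," arXiv:1306.0157, 2013.

[17] T. Steinke and J. Ullman, "Subgaussian tail bounds via stability arguments," arXiv:1701.03493, 2017.

[18] W. Kuszmaul, "A simple and combinatorial approach to proving Chernoff bounds and their generalizations," arXiv:2501.03488, 2025.
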